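# ON THE ATTAINABILITY OF TWO-POINT BOUNDS FOR NONPARAMETRIC CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

A converse is given to the two-point lower bound of Low (1997) on the expected size of a confidence set. The data are i.i.d., the confidence level is at least 3/4, and size is an arbitrary finite measure on the parameter space. Apart from measurability, the model need only make the densities consistent with each parameter value a convex set. The maximum of the bound over any convex class of densities is then attained, within a numerical factor, once the sample size is multiplied by an iterated logarithm. This iterated logarithm cannot be removed in general. It is not needed for vector-valued linear functionals on convex models, where a local Rényi modulus gives the minimax volume radius up to universal constants. As an application, the order of the minimax volume radius is found for a bounded Gaussian mean under Huber contamination. It can be smaller than that of every set of fixed convex shape by a factor of order the square root of the dimension.

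## 1. Introduction

A confidence set must often contain each parameter value that is hard to tell from the truth. Low (1997) turned this observation into a lower bound on the expected length of a confidence interval at a given density. He used it to show that intervals cannot adapt to unknown smoothness. This paper asks whether his bound is the only obstacle to small confidence sets.

The question can be put for any parameter. Let $X_1,\dots,X_n$ be i.i.d. For each $\theta\in\Theta$, let $\mathscr F_\theta$ be the set of densities consistent with $\theta$. Call a random set $C_n\subset\Theta$ *honest* if

$$P_f(\theta\in C_n)\ge 1-\alpha\qquad\text{for all }\theta\in\Theta,\ f\in\mathscr F_\theta. \tag{1}$$

For two densities $f$ and $g$, the smallest type II error at $g$ of a level $\alpha$ test of $f$ is

$$\beta_n(f,g)=\inf\{E_g\psi:\ 0\le\psi\le1,\ E_f\psi\ge1-\alpha\}. \tag{2}$$

If size is measured by $\mu$, Low's argument shows that $E_g\mu(C_n)$ is at least

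$$v_n(g)=\int_\Theta\ \sup_{f\in\mathscr F_\theta}\beta_n(f,g)\,d\mu(\theta). \tag{3}$$

This bound involves only tests between two simple hypotheses. It describes a statistician who knows $g$ and, for each $\theta$, is told which member of $\mathscr F_\theta$ to test.

For a real linear functional on a convex model, two-point bounds are known to be sharp up to constants. See Donoho and Liu (1991), Donoho (1994), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). In Gaussian models, Cai and Low (2004) and Armstrong and Kolesár (2018) treat intervals that are short on a convex subclass. Cai, Low and Xia (2013) attain the bound at every monotone function and at every convex function. All of this work concerns a scalar parameter, for which an upper and a lower confidence limit suffice.

Many other parameters also have convex sets $\mathscr F_\theta$. Examples are vectors of linear functionals, minimizers of an expected loss, and parameters defined by moment equalities or inequalities. The usual general method is to combine pairwise tests between convex hypotheses, as in Birgé (1984), Le Cam (1986) and Goldenshluger, Juditsky and Nemirovski (2015). This can cost a factor of the logarithm of the number of hypotheses in sample size. It also gives nothing when the hypotheses intersect in pairs. The general bounds of Chen et al. (2024) for convex decision problems likewise leave a gap, the logarithm of a covering number.

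We shall prove a converse to (3) that needs no structure on $\Theta$. Suppose that $\alpha\le1/4$, that $\mu$ is finite and that each $\mathscr F_\theta$ is convex. Assume also the measurability condition of Section 2. For a convex class $\mathscr G$ of densities write

$$V_n=\sup_{g\in\mathscr G}v_n(g),\qquad L_n^*(\mathscr G)=\inf_{C_n\text{ honest}}\ \sup_{g\in\mathscr G}E_g\mu(C_n).$$

If $V_n>0$, then

$$L_n^*(\mathscr G)\ge V_n,\qquad L^*_{64Jn}(\mathscr G)\le41\,V_n,\qquad J=\Big\lceil\log_2\Big(1+\log\frac{\mu(\Theta)}{V_n}\Big)\Big\rceil. \tag{4}$$

More generally, every convex function of $g$ that lies above $v_n(g)$ is attainable in the same sense by a single honest set. The factor $J$ is not needed when the bound grows at most polynomially as the sample size is reduced. These results are proved in Section 2. Section 3 shows that, for fixed $\alpha$, the order of $J$ cannot be improved.

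Section 4 treats linear functionals with values in $\mathbb R^m$, with constants that do not depend on $m$, $n$, $\alpha$ or the model. Section 5 treats Huber's contamination model. For intervals, Low found that random length does not improve the minimax rate. The example shows that in many dimensions random *shape* can improve the volume radius by an unbounded factor.

Several ingredients of the main proof are borrowed. The duality between minimax expected size and least favorable priors is used by Evans, Hansen and Stark (2005). Passing to a measure with bounded likelihood ratio and applying the chain rule goes back to Marton (1986). Choosing a time at which one more observation carries little information is the device of correlation rounding [Raghavendra and Tan (2012)]. The new step is to do this for a concave function of the log likelihood ratio, which treats all scales of size at once.

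## 2. The lower bound and its converse

Densities are taken with respect to a $\sigma$-finite measure $\nu$ for which $L_1(\nu)$ is separable. The measure $\mu$ is $\sigma$-finite and complete. Each $\mathscr F_\theta$ is nonempty and convex, and these sets may overlap. Confidence sets are jointly measurable in $\theta$ and the data. Throughout,

$$0<\alpha\le1/4,\qquad \ell=\log(1/\alpha),\qquad K(f,g)=\int f\log(f/g)\,d\nu .$$

We make the following standing assumption.

**(M)** There are jointly measurable functions $f_i(\theta,x)$, $i\ge1$, such that for almost every $\theta$ the $f_i(\theta,\cdot)$ form an $L_1$-dense subset of $\mathscr F_\theta$.

This always holds for countable $\Theta$. It also holds when $\mu$ is a completed Borel measure on a Polish space and the pairs $(\theta,f)$ with $f\in\mathscr F_\theta$ form a Borel set. To see this, apply von Neumann's selection theorem [Kechris (1995), Theorem 18.1] within each ball of a countable base of $L_1$.

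Mixing a test with the constant 1 shows that $\beta_n$ is continuous in $(f,g)$. Hence, by (M), the integrand in (3) is measurable. We denote it by $\beta_n(\mathscr F_\theta,g)$.

The lower bound is Low's argument in general form. It rests on the identity of Pratt (1961), which Brown, Casella and Hwang (1995) used in several dimensions.

**THEOREM 1.** *If $C_n$ is honest, then $E_g\mu(C_n)\ge v_n(g)$ for every density $g$.*

**PROOF.** By Fubini's theorem, $E_g\mu(C_n)=\int P_g(\theta\in C_n)\,d\mu(\theta)$. By (1), the indicator of $\{\theta\in C_n\}$ satisfies the constraint in (2) for every $f\in\mathscr F_\theta$. □

The converse needs a way to bound $\beta_n$ in terms of a single observation.

**LEMMA 1.** *If $f$, $g$ and $r$ are densities and $nK(r,f)<\ell/10$, then $\beta_n(f,g)\ge\frac14e^{-2nK(r,g)}$.*

**PROOF.** Let $E_f\psi\ge1-\alpha$. If $E_r\psi\le1/2$, the data processing inequality gives

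$$nK(r,f)\ge\tfrac12\log\frac1{4\alpha(1-\alpha)}\ge\frac\ell{10}.$$

The last step holds at $\alpha=1/4$, and the difference of its two sides increases with $\ell$. Hence $E_r\psi>1/2$. A second use of data processing gives $nK(r,g)\ge\frac12\log(1/E_g\psi)-\log2$. □

**THEOREM 2.** *Suppose that $\mu$ is finite. Let $\mathscr G$ be a convex set of densities and let $L:\mathscr G\to(0,\infty)$ be convex. Let $k\ge1$, and let $J\ge0$ and $n_0\ge\dots\ge n_{J-1}\ge1$ be integers such that, for all $g\in\mathscr G$,*

$$v_{n_j}(g)\le e^{2^jk}L(g)\quad(0\le j<J),\qquad \mu(\Theta)\le e^{2^Jk}L(g). \tag{5}$$

*If $N\ge64(n_0+\dots+n_{J-1})$, there is an honest $C_N$ such that*

$$E_g\mu(C_N)\le2e^{4k}L(g)\qquad\text{for all }g\in\mathscr G. \tag{6}$$

**PROOF.** If $J=0$, take $C_N=\Theta$. Otherwise put $\bar n=n_0+\dots+n_{J-1}$. Write $g^N$ for the $N$-fold product density.

*Step 1: Duality.* Let $\Psi$ be the weak\* compact convex set of functions $0\le\psi\le1$ in $L_\infty(\mu\otimes\nu^N)$. We seek $\psi\in\Psi$ with

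$$\iint\psi\,g^N\,d\nu^Nd\mu\le e^{4k}L(g)\qquad(g\in\mathscr G), \tag{7}$$

$$\int_U\!\int(1-\psi)\,f_i(\theta,\cdot)^N\,d\nu^Nd\mu\le\frac\alpha2\,\mu(U)\qquad(i\ge1,\ U\subset\Theta\text{ measurable}). \tag{8}$$

Suppose that such a $\psi$ exists. By (8) and (M), there is a null set $\Theta_0$ such that $E_f(1-\psi(\theta,X))\le\alpha/2$ for all $\theta\notin\Theta_0$ and all $f\in\mathscr F_\theta$. By Markov's inequality,

$$C_N=\Theta_0\cup\{\theta:\psi(\theta,X)>1/2\}$$

is honest and satisfies (6).

Assume, then, that no such $\psi$ exists. By compactness, finitely many of the constraints are inconsistent on $\Psi$. By separation in finite dimensions, some nonnegative combination of these is violated by every $\psi\in\Psi$. Since $\psi=1$ satisfies (8), the weights $w_a$ on the constraints (7) are not all zero. We scale them to sum to one and put

$$p=\sum_aw_ag_a^N,\qquad W=\sum_aw_aL(g_a).$$

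Let $h(\theta,x_1,\dots,x_N)$ be the corresponding combination of the functions $1_U(\theta)f_i(\theta,\cdot)^N$, and let $H$ be its integral. The minimum of $\iint\{\psi p+(1-\psi)h\}$ over $\Psi$ is

$$B=\iint\min(p,h)>e^{4k}W+\frac\alpha2H.$$

Hence $q=h/H$ and $r=\min(p,h)/B$ are probability densities on the space of $(\theta,x_1,\dots,x_N)$, and

$$r\le e^{-4k}\,p/W,\qquad r\le(2/\alpha)\,q. \tag{9}$$

We show that (9) is impossible.

*Step 2: A time at which little is learned.* In the rest of the proof, $P$ and $E$ refer to the density $r$. Let $p_t,q_t,r_t$ be obtained by integrating out $x_{t+1},\dots,x_N$. Given the past $(\theta,x_1,\dots,x_{t-1})$, define three densities in $x_t$:

$$\hat g_t=p_t/p_{t-1},\qquad\hat f_t=q_t/q_{t-1},\qquad\hat r_t=r_t/r_{t-1}.$$

By (9), these are defined almost surely.

Convexity is used only at this point. The density $\hat f_t$ is a finite mixture of members of $\mathscr F_\theta$, so $\hat f_t\in\mathscr F_\theta$. The density $\hat g_t$ is the posterior mean of the $g_a$ under the prior $(w_a)$. It therefore lies in $\mathscr G$ and does not depend on $\theta$. By (5) and the convexity of $L$,

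$$\int v_{n_j}(\hat g_t)\,p_{t-1}\,d\nu^{t-1}\le e^{2^jk}W. \tag{10}$$

Put $a_t=K(\hat r_t,\hat f_t)$ and $b_t=K(\hat r_t,\hat g_t)$. The chain rule and the second inequality in (9) give

$$\sum_{t=1}^NEa_t\le\log(2/\alpha)\le\tfrac32\ell. \tag{11}$$

Next put $\xi_t=\log\{p_t/(Wr_t)\}$. Integrating the first inequality in (9), and using (5), we get

$$\xi_t\ge4k,\qquad Ee^{\xi_t}\le\mu(\Theta)/W\le e^{2^Jk}. \tag{12}$$

In particular, $\xi_t$ is integrable. The conditional mean of $\xi_{t-1}-\xi_t$ given the past is $b_t$.

Divide $[4k,\infty)$ into the intervals

$$I_j=[2^{j+2}k,\,2^{j+3}k)\quad(0\le j<J),\qquad I_J=[2^{J+2}k,\infty).$$

Let $\Phi$ be the continuous function with $\Phi(4k)=0$ whose right derivative $\Phi'$ equals $n_j/(2^jk)$ on $I_j$ for $j<J$ and equals zero on $I_J$. Then $\Phi$ is concave and $0\le\Phi\le4\bar n$. By concavity,

$$\Phi(\xi_{t-1})-\Phi(\xi_t)\ge\Phi'(\xi_{t-1})(\xi_{t-1}-\xi_t).$$

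Taking expectations and summing gives

$$\sum_{t=1}^NE\,[\Phi'(\xi_{t-1})\,b_t]\le4\bar n. \tag{13}$$

By (11) and (13), there is a fixed $t$ for which

$$E\Big[\frac{2a_t}{3\ell}+\frac{\Phi'(\xi_{t-1})\,b_t}{4\bar n}\Big]\le\frac2N.$$

Let $G$ be the event that the quantity in brackets is at most $4/N$. This event depends only on the past, and $P(G)\ge1/2$.

*Step 3: The two-point bound at that time.* Let $G_j=G\cap\{\xi_{t-1}\in I_j\}$ with $j<J$. Since $N\ge64\bar n$, on $G_j$ we have

$$n_ja_t\le\frac{6\ell}{64}<\frac\ell{10},\qquad n_jb_t\le\frac{2^jk}4.$$

Lemma 1, applied to $\hat f_t$, $\hat g_t$ and $\hat r_t$, shows that

$$\beta_{n_j}(\mathscr F_\theta,\hat g_t)\ge\tfrac14e^{-2^jk/2}\qquad\text{on }G_j.$$

On the same event, $r_{t-1}=e^{-\xi_{t-1}}p_{t-1}/W\le e^{-4\cdot2^jk}p_{t-1}/W$. Therefore, by (3) and (10),

$$P(G_j)\le\frac{4e^{-(7/2)2^jk}}W\iint\beta_{n_j}(\mathscr F_\theta,\hat g_t)\,p_{t-1}\,d\mu\,d\nu^{t-1}\le4e^{-(5/2)2^jk}.$$

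Finally, (12) and Markov's inequality give $P(\xi_{t-1}\in I_J)\le e^{-3\cdot2^Jk}$. Since $k\ge1$,

$$P(G)\le4\sum_{j\ge0}e^{-(5/2)2^j}+e^{-3}<0.41.$$

This contradicts $P(G)\ge1/2$. □

**COROLLARY 1.** *Suppose that $\mu$ is finite, $\mathscr G$ is convex and $L$ is a finite convex function on $\mathscr G$ with $v_n\le L$ and $\inf L>0$. Let $J\ge1$ be an integer with $2^J\ge1+\log\{\mu(\Theta)/\inf L\}$. Then there is an honest set, based on $64Jn$ observations, whose expected size at every $g\in\mathscr G$ is at most $41L(g)$. In particular, (4) holds.*

**PROOF.** Apply Theorem 2 to $L/e$, with $k=1$ and all $n_j=n$. Note that $2e^3<41$. □

**COROLLARY 2.** *Suppose that $\mathscr G$ is convex, $L:\mathscr G\to(0,\infty)$ is convex and $k\ge1$. Suppose also that, for all $g\in\mathscr G$,*

$$v_s(g)\le(n/s)^kL(g)\quad(1\le s\le n),\qquad\mu(\Theta)\le n^kL(g). \tag{14}$$

*Then there is an honest $C_n$ with $E_g\mu(C_n)\le A^kL(g)$ for all $g\in\mathscr G$, where $A=512e^3$.*

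**PROOF.** Put $n_j=\lfloor n/2^{j+7}\rfloor$, and let $J$ be the first index with $n_J=0$. Then $64\sum n_j\le n$. Also $n/n_j\le2^{j+8}$ for $j<J$, and $n\le2^{J+7}$. Since $2^j\le e^{2^j-1}$, condition (5) holds with $(256/e)^kL$ in place of $L$. □

## 3. The iterated logarithm is necessary

Let $X=(I,Y)$, where $I$ is uniform on $\{1,\dots,d\}$ and $Y\in\{0,1\}$. The class $\mathscr F$ of all such distributions is convex and may be identified with the cube $[0,1]^d$.

For $\theta\in\{0,1\}^d$, let $\mathscr F_\theta$ consist of the single distribution $f_\theta$ under which $Y=\theta_I$. Assign all other distributions to one further parameter value. They form a convex set, because only extreme points have been removed. Let $\mu$ be counting measure, so that $\mu(\Theta)=2^d+1$, and take $\mathscr G=\mathscr F$.

**THEOREM 3.** *In this model let $d\ge256$ and $n=2d\lceil\log(4/\alpha)\rceil$. Then $3/4\le V_n\le2$, while*

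$$L_N^*(\mathscr F)\ge2^{\sqrt d/2-1}\qquad\text{whenever }N\le\tfrac14d\log d.$$

Here $J$ is of order $\log d$. So, for fixed $\alpha$, the factor $J$ in (4) cannot be replaced by one of smaller order, even if 41 is replaced by a larger constant.

**PROOF.** The bound $V_n\ge3/4$ follows from $\beta_n(g,g)=1-\alpha$. For the upper bound, let $N_i$ count the observations with $I=i$. Considering the two halves of the sample separately gives

$$P(N_i\le1)\le2e^{-n/(2d)}\le\alpha/2.$$

Let $g_i$ be the conditional law of $Y$ given $I=i$ under $g$. By continuity, we may suppose that all these probabilities are positive. Fix $\theta\in\{0,1\}^d$ and put $w_i=-\log g_i(\theta_i)$. Accept $f_\theta$ if every observation has $Y=\theta_I$ and $\sum w_iN_i\ge\sum w_i$.

Under $f_\theta$, rejection implies $\sum w_i1\{N_i\le1\}>\frac12\sum w_i$. By Markov's inequality this has probability at most $\alpha$. Under $g$, the acceptance probability is at most $\exp(-\sum w_i)=\prod g_i(\theta_i)$. These products sum to one over $\theta$. The remaining parameter value contributes at most one, so $V_n\le2$.

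Now let $N\le\frac14d\log d$, and let $U$ be the number of indices not observed. Then $EU\ge de^{-2N/d}\ge\sqrt d$. Also $\operatorname{Var}U\le EU$, by negative correlation. Chebyshev's inequality gives $P(U<\sqrt d/2)\le1/4$.

Under the uniform prior on $\{0,1\}^d$, the posterior is uniform on $2^U$ points. An honest set therefore satisfies

$$\tfrac34\le E\min\{1,\,2^{-U}\mu(C_N)\}\le\tfrac14+2^{-\sqrt d/2}E\mu(C_N).$$

The supremum of the expected size is at least its prior average. □

## 4. Linear functionals

Let $\mathscr F$ be a convex set of densities and let $T:\mathscr F\to\mathbb R^m$ be affine. Take $\Theta=T\mathscr F$ and $\mathscr F_\theta=T^{-1}(\theta)$, and let $\mu$ be Lebesgue measure. We call $\mu(\cdot)^{1/m}$ the volume radius.

For $0<\gamma<1$, write

$$\rho_\gamma(f,g)=\int f^\gamma g^{1-\gamma}d\nu,\qquad D_\gamma(f,g)=-\frac{\log\rho_\gamma(f,g)}{1-\gamma}.$$

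The Rényi divergence $D_\gamma$ is jointly convex, because $\rho_\gamma$ is jointly concave. Markov's inequality, applied to the test that accepts $f$ when $g^n\le(\rho_\gamma^n/\alpha)^{1/(1-\gamma)}f^n$, gives

$$\beta_n(f,g)\le\alpha^{-\gamma/(1-\gamma)}e^{-nD_\gamma(f,g)}. \tag{15}$$

Hölder's inequality, applied separately with the weights $\psi$ and $1-\psi$, gives

$$\rho_\gamma(f,g)^n\le\beta_n(f,g)^{1-\gamma}+\alpha^\gamma. \tag{16}$$

The appropriate order is $\gamma=m/(m+\ell)$. For this order, define the local modulus

$$\omega(g,\delta)=\mu\{Tf:\ f\in\mathscr F,\ D_\gamma(f,g)\le\delta\}^{1/m}. \tag{17}$$

When $m$ and $\ell$ are comparable, this is essentially a Hellinger modulus. As $m/\ell$ grows, the order tends to one, which corresponds to Kullback–Leibler divergence.

**THEOREM 4.** *Let $n,m\ge1$. Every honest $C_n$ satisfies*

$$\{E_g\mu(C_n)\}^{1/m}\ge\tfrac1{68}\,\omega(g,m/n)\qquad\text{for all }g\in\mathscr F. \tag{18}$$

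*Conversely, let $\mathscr G\subset\mathscr F$ be convex, and let $L:\mathscr G\to(0,\infty)$ be convex with $\omega(g,m/n)\le L(g)$. Then some honest $C_n$ satisfies*

$$\{E_g\mu(C_n)\}^{1/m}\le2eA\,L(g)\qquad\text{for all }g\in\mathscr G. \tag{19}$$

*In particular, $L_n^*(\mathscr G)^{1/m}$ equals $\sup_{g\in\mathscr G}\omega(g,m/n)$ up to numerical factors.*

**PROOF.** For $f,g\in\mathscr F$ put $f_\lambda=g+\lambda(f-g)$. Convexity gives $D_\gamma(f_\lambda,g)\le\lambda D_\gamma(f,g)$, and hence

$$\omega(g,\lambda\delta)\ge\lambda\,\omega(g,\delta)\qquad(0<\lambda\le1). \tag{20}$$

Put $\kappa=(1-\gamma)m=\gamma\ell$, and note that $\kappa\ge1/2$. If $D_\gamma(f,g)\le m/(2n)$, then (16) gives $\beta_n^{1-\gamma}\ge e^{-\kappa/2}-e^{-\kappa}$. Therefore

$$\beta_n^{1/m}\ge e^{-1/2}(1-e^{-\kappa/2})^{1/\kappa}\ge e^{-1/2}(1-e^{-1/4})^2\ge1/34.$$

Theorem 1 and (20) now give (18).

For the converse, fix $g\in\mathscr G$ and put $\Delta(\theta)=\inf_{f\in\mathscr F_\theta}D_\gamma(f,g)$. The constant in (15) equals $e^m$. For $s\le n$, (15) and (20) give

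$$\begin{aligned}v_s(g)&\le e^m\int_0^\infty e^{-u}\mu\{\Delta<u/s\}\,du\\&\le e^m\omega(g,m/s)^m\int_0^\infty e^{-u}\max(1,u/m)^m\,du\\&\le2e^m(n/s)^mL(g)^m.\end{aligned}$$

The last step uses $1+m!/m^m\le2$.

For every $f\in\mathscr F$ we have $f_\lambda\ge(1-\lambda)g$, so that $D_\gamma(f_\lambda,g)\le-(m/\ell)\log(1-\lambda)$. At $\lambda=1/(n+1)$ this is at most $m/n$. It follows that $\mu(\Theta)\le(2n)^mL(g)^m$.

Thus (14) holds with $k=m$ and the convex function $(2eL)^m$. Corollary 2 gives (19). □

## 5. Bounds for a contamination example

Let $\Theta$ be the unit ball of $\mathbb R^m$. Scale Lebesgue measure so that $\mu(\Theta)=1$. Write $\phi_\theta$ for the $N(\theta,I)$ density. For a known $0<\varepsilon\le1/4$, Huber's model is

$$\mathscr F_\theta=\{f:\ f\ge(1-\varepsilon)\phi_\theta\}.$$

Each $\mathscr F_\theta$ is convex and (M) holds. The parameter is not identified, so Theorem 4 does not apply.

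Let $n\ge m$ and $\eta=\sqrt{m/n}$. The minimax rate for estimating $\theta$ in Euclidean norm is $\eta+\varepsilon$ [Chen, Gao and Ren (2018)]. We show that confidence sets can be smaller than this suggests. Put

$$\tau(\delta)=\delta+\frac{\varepsilon}{\sqrt{\min\{m,\ \log(e+\varepsilon/\delta)\}}}.$$

In this section $c$ and $c'$ denote positive constants that depend at most on $\alpha$ and may change from line to line.

**THEOREM 5.** *For $n\ge m$ and $0<\varepsilon\le1/4$,*

$$c\,\tau(\eta)\le L_n^*\Big(\bigcup_\theta\mathscr F_\theta\Big)^{1/m}\le c'\tau(\eta). \tag{21}$$

*On the other hand, if $Q$ is a fixed convex set and $(\hat\theta+Q)\cap\Theta$ is honest for some estimator $\hat\theta$, then $\mu(Q)^{1/m}\ge c(\eta+\varepsilon)$.*

**PROOF.** *Upper bound.* Fix any density $g$. Let $\Theta_\delta$ be the set of $\theta$ for which $\|f-g\|_1<\delta$ for some $f\in\mathscr F_\theta$. We claim that

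$$\mu(\Theta_\delta)^{1/m}\le c'\tau(\delta). \tag{22}$$

If $\theta_1,\dots,\theta_M\in\Theta_\delta$, with corresponding densities $f_1,\dots,f_M$, then $(1-\varepsilon)\max_i\phi_{\theta_i}\le g+\sum_i|f_i-g|$. Hence

$$\int\max_i\phi_{\theta_i}\le\frac{1+M\delta}{1-\varepsilon}. \tag{23}$$

For $M=2$, the left side is at least $1+c|\theta_1-\theta_2|$. So $\Theta_\delta$ has diameter at most $c'(\varepsilon+\delta)$. This proves (22) when $\varepsilon\le3\delta$.

Otherwise take $M=\lfloor\min(3^m,\varepsilon/\delta)\rfloor\ge3$. Suppose that $M$ points of $\Theta_\delta$ are pairwise at least $b$ apart, and let $Z\sim N(0,I)$. Sudakov's inequality states that $E\max_i\langle\theta_i,Z\rangle\ge cb\sqrt{\log M}$ [Ledoux and Talagrand (1991), Theorem 3.18]. By (23), Jensen's inequality and the diameter bound,

$$3\varepsilon\ge\log E\max_i\exp\big\{\langle\theta_i-\theta_1,Z\rangle-\tfrac12|\theta_i-\theta_1|^2\big\}\ge cb\sqrt{\log M}-c'\varepsilon^2.$$

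Thus $\Theta_\delta$ is covered by at most $M\le3^m$ balls of radius $c'\varepsilon/\sqrt{\log M}$, and (22) follows.

The function $\tau$ is increasing, and $\tau(\lambda\delta)\le\lambda\tau(\delta)$ for $\lambda\ge1$. Use (15) with $\gamma=1/2$, together with $\rho_{1/2}^2\le1-\|f-g\|_1^2/4$. For $s\le n$ this gives

$$v_s(g)\le\frac1\alpha\int_0^\infty e^{-u}\mu\big(\Theta_{2\sqrt{u/s}}\big)\,du\le(n/s)^m\{c'\tau(\eta)\}^m.$$

Also $\mu(\Theta)=1\le n^m\tau(\eta)^m$. Corollary 2, with $k=m$ and $\mathscr G$ the set of all densities, gives the upper bound in (21).

*Lower bound.* By Lemma 1 with $r=f$, the inequality $K(f,g)\le c'\eta^2$ implies $\beta_n(f,g)\ge c^m$. By Theorem 1, it suffices to find a density $g$ in the model and a ball of values $\theta$ for which $\mathscr F_\theta$ contains such an $f$. We give three balls. The largest of their radii is of order $\tau(\eta)$.

First, for $|\theta|\le\eta$, take $g=\phi_0$ and $f=\phi_\theta$.

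Second, let $g$ be the $N(0,(1+\varepsilon/m)I)$ density. For $|\theta|\le\varepsilon/\sqrt m$,

$$\sup_x\frac{\phi_\theta(x)}{g(x)}=(1+\varepsilon/m)^{m/2}\exp\Big(\frac{m|\theta|^2}{2\varepsilon}\Big)\le e^\varepsilon\le\frac1{1-\varepsilon}.$$

So $g\in\mathscr F_\theta$, and we may take $f=g$.

Third, let $g=\phi_0$ and $|\theta|\le\varepsilon/\sqrt{8\log(e+\varepsilon/\eta)}$. Put $Y=(1-\varepsilon)\phi_\theta/\phi_0-1$, and take expectations under $\phi_0$. Then $EY=-\varepsilon$, $EY^2\le3\varepsilon^2$ and $EY^4\le c'\varepsilon^4$. Moreover,

$$P(Y>0)\le\exp\{-\varepsilon^2/(2|\theta|^2)\}\le(\eta/\varepsilon)^4.$$

The Cauchy–Schwarz inequality gives $EY_+^2\le c'\eta^2$. Define

$$f=\phi_0\,(1+Y_+-\lambda Y_-),\qquad\lambda=EY_+/EY_-\le\min(1,EY_+/\varepsilon).$$

This is a density, and $f\ge\phi_0(1+Y)$, so $f\in\mathscr F_\theta$. Bounding $K$ by the chi-squared divergence,

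$$K(f,\phi_0)\le EY_+^2+\lambda^2EY_-^2\le4EY_+^2\le c'\eta^2.$$

*Fixed shapes.* The bound $\mu(Q)^{1/m}\ge c\eta$ follows from (21). If $|\theta|\le\varepsilon$, then $\int\max(\phi_0,\phi_\theta)\le1+\varepsilon$, so $\mathscr F_0$ and $\mathscr F_\theta$ have a common member. Under that density, $\hat\theta+Q$ contains both $0$ and $\theta$ with positive probability. Hence $Q-Q$ contains the ball of radius $\varepsilon$. The inequality $\mu(Q-Q)\le4^m\mu(Q)$ of Rogers and Shephard (1957) gives $\mu(Q)^{1/m}\ge\varepsilon/4$. □

For fixed $m$ and $\varepsilon$ and large $n$, the two orders in Theorem 5 are $\varepsilon/\sqrt m$ and $\varepsilon$. The counting in (23) resembles arguments in list-decodable estimation [Diakonikolas, Kane and Stewart (2018)]. Hiding a small shift in the Gaussian tail, as in the third ball, is an idea used by Luo and Gao (2024).

**REMARK 1.** Low (1997) distinguishes fixed size, minimax expected size and pointwise expected size. Under the assumptions of Section 2, the second is determined by (4). The third is attained in the sense of Corollary 1 for every convex majorant of $v_n$. The first follows by discarding a set whenever its size exceeds $1/\alpha$ times the bound on its expectation. This leaves coverage at least $1-2\alpha$ at densities of the model that lie in $\mathscr G$. Theorem 5 shows that a fixed bound on size is a much weaker requirement than a fixed convex shape.

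**REMARK 2.** Neither the convexity of $L$ nor that of the $\mathscr F_\theta$ can be dropped. Let $u$ be uniform on $2d$ points, and let $\mathscr H$ be the set of uniform distributions on $d$ of those points. If $2^{-n}\le\alpha$, then $\beta_n(u,h)=0$ and $\beta_n(h,u)\le2^{-n}$ for every $h\in\mathscr H$. Yet a sample of size $o(\sqrt d)$ has no repeated value with probability tending to one. It therefore cannot distinguish $u$ from a random member of $\mathscr H$.

Now let $\Theta$ be a single point. Taking $\mathscr F_\theta=\{u\}$, with $L$ small on $\mathscr H$ and equal to one elsewhere, shows that $L$ must be convex. Taking $\mathscr F_\theta=\mathscr H$ and $\mathscr G=\{u\}$ shows the same for $\mathscr F_\theta$. In particular, $v_n(g)$ itself need not be attainable at all $g$ simultaneously.

**REMARK 3.** Low's conclusion about adaptation holds in every dimension. In the setting of Section 4, suppose that $g_0\in\mathscr F$ is interior in the following sense: for some $\lambda\in(0,1)$ and every $g\in\mathscr F$, we can write $g_0=\lambda g+(1-\lambda)g'$ with $g'\in\mathscr F$. Joint convexity of $D_\gamma$ gives $\omega(g_0,\delta)\ge\lambda\sup_g\omega(g,\delta)$. By Theorem 4, every honest set then has $\{E_{g_0}\mu(C_n)\}^{1/m}$ at least a numerical multiple of $\lambda L_n^*(\mathscr F)^{1/m}$.

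**REMARK 4.** The bound (3) is nearly unchanged if we keep only one suitably chosen density from each $\mathscr F_\theta$. Thus (4) is a finite-sample form of the principle of Stein (1956) that a nonparametric problem is no harder than its hardest parametric subproblem. Theorem 3 shows that the sample size factor in (4) is needed when the subproblem is assessed by two-point tests.

**REMARK 5.** The sets in Theorem 2 are obtained by duality, and no efficient algorithm is claimed. The numerical constants have not been optimized.
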